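\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title[The Symplectic Pontryagin Method without Concavity]
{The Symplectic Pontryagin Method without Concavity:
Rates and Order Barriers for Nonsmooth Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Symplectic Pontryagin method is known to have error $O(\delta+\Delta t)$
when the data satisfy Lipschitz bounds and the Hamiltonian is concave in the
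dual variable. We keep the Lipschitz bounds and drop concavity. For a $C^1$
terminal cost the scheme still has, on every uniform mesh, a solution whose
action is within $O(\delta+\Delta t)$ of a fixed limit. This limit is the value
of the viscosity solution in the concave case, but not in general. The
viscosity solution is recovered if a critical value of the Symplectic Euler
step is selected, locally and monotonically, at each time level. The error is
then $O(\delta+\Delta t^{s/2})$ for Hamiltonians with one-sided smoothness of
order $s\in[1,2]$ in the dual variable, where $s=1$ is no further restriction.
In dimension at least two we prove, for every $s$, that no such selection has a
better order in the maximum norm. Order one survives for differences of convex
Lipschitz Hamiltonians. In dimension one it also survives for separable
Hamiltonians, if the potential and the terminal cost have derivatives of
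bounded variation.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Sandberg and Szepessy \cite{SS} proposed the Symplectic Pontryagin method for
computing point values of the viscosity solution of
\begin{equation}\label{eq:HJ}
u_t+H(x,u_x)=0\quad\text{in }\R^d\times(0,T),\qquad u(\cdot,T)=g.
\end{equation}
Its starting point is the characteristic system
\begin{equation}\label{eq:ham}
x'=H_\lambda(x,\lambda),\quad -\lambda'=H_x(x,\lambda),\qquad
x(0)=x_0,\quad \lambda(T)=g'(x(T)).
\end{equation}
Hamiltonians of control problems are seldom differentiable, so $H$ is first
replaced by a $C^1$ function $H^\delta$ with $|H-H^\delta|\le\delta$. With
$\Delta t=T/N$ and $t_n=n\Delta t$, the Symplectic Euler rule then gives, for
$0\le n<N$,
\begin{equation}\label{eq:SP}
\begin{split}
x_{n+1}&=x_n+\Delta t\,H^\delta_\lambda(x_n,\lambda_{n+1}),\\
\lambda_n&=\lambda_{n+1}+\Delta t\,H^\delta_x(x_n,\lambda_{n+1}),
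\qquad \lambda_N=g'(x_N).
\end{split}
\end{equation}
The approximation of $u(x_0,0)$ is the \emph{action}
\begin{equation}\label{eq:action}
\cA=g(x_N)+\Delta t\sum_{n=0}^{N-1}\Big(H^\delta(x_n,\lambda_{n+1})
-\lambda_{n+1}\cdot H^\delta_\lambda(x_n,\lambda_{n+1})\Big).
\end{equation}

The main result of Sandberg \cite{S} concerns Hamiltonians that are concave in
$\lambda$ and obey the Lipschitz bounds \eqref{eq:lip} below. It provides a
solution of \eqref{eq:SP} with $|\cA-u(x_0,0)|=O(\delta+\Delta t)$, and no
second derivative of $H^\delta$ enters the constant. The later papers
\cite{KLSST,Ksous} treat a posteriori estimates and adaptivity, and retain
concavity. The role of concavity is to make $u$ the minimum of a variational
problem. It generally fails for the Hamiltonians of differential games.

Here we determine what remains of the result in \cite{S} when only the
Lipschitz bounds are kept. The minimum is replaced by a minimax, an idea that
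comes from the variational solutions of Chaperon, Sikorav and Viterbo
\cite{Chaperon,Viterbo}. These may differ from viscosity solutions. Following a
suggestion of Chaperon, Wei \cite{Wei} and Roos \cite{Roos} proved, without a
rate, that restarting the minimax at short intervals leads to the viscosity
solution. They use the exact flow of a $C^2$ Hamiltonian; see \cite{Wei2} for
Lipschitz $H(\lambda)$ in one dimension. For monotone schemes in general the
classical estimate has order $1/2$ \cite{CL84,Souganidis}.

We obtain the following extensions of \cite{S}, all under \eqref{eq:lip}.
\begin{itemize}
\item For $g\in C^1$ and arbitrary $H$, the unmodified scheme \eqref{eq:SP}
has a solution with $|\cA-\hat u|\le E\Delta t+T\delta$. The constant $E$ is
explicit, and $\hat u$ depends neither on the mesh nor on the regularization.
For concave $H$ we have $\hat u=u(x_0,0)$ (Theorem \ref{thm:plain}).
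\item Every monotone selection of critical values of the Symplectic Euler step
(Definition \ref{def:sel}) approximates $u$ itself. The error is
$O(\delta+\Delta t+K\Delta t^{s/2})$, where $K$ and $s\in[1,2]$ measure the
failure of concavity. One may always take $s=1$, and $K=0$ is the case of
\cite{S}. No regularity in $x$ beyond \eqref{eq:lip} is needed (Theorem
\ref{thm:upper}).
\item For $d\ge2$ and each $s\in[1,2]$, no monotone selection has an order
better than $s/2$ in the maximum norm (Theorem \ref{thm:barrier}). In
particular, the estimate $O(\delta+\Delta t)$ for the viscosity solution is
false for all these schemes under \eqref{eq:lip} alone.
\item Order one is kept by two classes of nonsmooth, nonconcave Hamiltonians.
The first consists of differences of convex Lipschitz Hamiltonians. The second
consists of all $G(\lambda)+V(x)$ with $d=1$, when $g'$ and $V'$ have bounded
variation (Theorem \ref{thm:upper}).
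\end{itemize}
We do not determine the optimal order for $d=1$ and general Lipschitz data, and
we make no claim about the cost of computing a selection.

Section \ref{sec:main} states the results and constructs the minimax. The upper
bounds are proved in Sections \ref{sec:upper} and \ref{sec:plain}, and the order
barrier in Section \ref{sec:lower}.

\section{Main Results}\label{sec:main}
Throughout the paper, $H:\R^d\times\R^d\to\R$ and $g:\R^d\to\R$ satisfy
\begin{equation}\label{eq:lip}
\begin{split}
|H(x,\lambda)-H(x,\mu)|&\le C_1|\lambda-\mu|,\\
|H(x,\lambda)-H(y,\lambda)|&\le C_2|x-y|(1+|\lambda|),\qquad \Lip g\le C_3 .
\end{split}
\end{equation}
A \emph{regularization} $H^\delta$ is any $C^1$ function that obeys the same
bounds as $H$ and has $|H-H^\delta|\le\delta$. We abbreviate
\[
h=\Delta t,\qquad R=(1+C_3)e^{C_2T}-1,\qquad
E=\tfrac12C_1(1+C_3)(e^{C_2T}-1).
\]
The supremum norm is $\|\cdot\|$, a star denotes the convex conjugate, and
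$\partial$ is Clarke's generalized gradient \cite{Clarke}. For $d=1$, $\Var v$
is the total variation of $v'$ on $\R$.

The solution of \eqref{eq:HJ} is $u(x,t)=w(x,T-t)$, where $w$ is the viscosity
solution of
\begin{equation}\label{eq:forward}
w_t=H(x,w_x),\qquad w(\cdot,0)=g.
\end{equation}
We use the following classical facts. See \cite{CL83,CL86,BCD} for (a) and (b),
\cite{BE} for (c), and \cite{Kruzhkov} for (d).

\begin{thm}\label{thm:facts}
\textup{(a)} Problem \eqref{eq:forward} has a unique continuous viscosity
solution, and $1+\Lip w(\cdot,t)\le(1+C_3)e^{C_2t}$.

\textup{(b)} A continuous subsolution lies below a continuous supersolution in
a cone $\{|x-y|\le C_1(\tau-t),\ 0\le t\le\tau\}$ if it does so on the base.
When $H$ is independent of $x$, the same holds in a bounded cylinder, given the
inequality on the bottom and on the lateral boundary.

\textup{(c)} If $H=G(\lambda)$ and $g$ is convex, then Hopf's formula
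\[
w(x,t)=\sup_\lambda\inf_y\big(g(y)+\lambda\cdot(x-y)+tG(\lambda)\big)
\]
holds. For concave $g$ it holds with $\inf_\lambda\sup_y$.

\textup{(d)} If $H=G(\lambda)$ and $d=1$, then $\Var w(\cdot,t)\le\Var g$.
\end{thm}

Our first result concerns the scheme \eqref{eq:SP} as it stands.

\begin{thm}\label{thm:plain}
Assume \eqref{eq:lip}, let $g\in C^1$, and fix $x_0\in\R^d$. There is a number
$\hat u$ such that, for every $N\ge1$ and every regularization $H^\delta$, the
scheme \eqref{eq:SP} has a solution with $|\lambda_n|\le R$ and
\[
|\cA-\hat u|\le E\Delta t+T\delta .
\]
If $H\in C^1$, then $\hat u=g(x(T))+\int_0^T(H-\lambda\cdot H_\lambda)\,dt$ for
a solution of \eqref{eq:ham}. If $H$ is concave in $\lambda$, then
$\hat u=u(x_0,0)$.
\end{thm}

Without concavity, all solutions of \eqref{eq:SP} may miss $u$. The underlying
phenomenon goes back to Chenciner, see \cite{Wei}. We include an instance that
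is easy to check.

\begin{example}
Let $d=T=x_0=1$ and $g(x)=\max(0,\min(3x,2x+1))$. Let $H=G(\lambda)$ be
piecewise affine with corners only at $1$ and $2$, and with values $0,-1,-3,0$
at $\lambda=0,1,2,3$. Hopf's formula near each kink shows that
$w=\max(0,\min(3x,2x+1-3t))$ for $t\le1/3$. The function
$w(x,1/3)=\max(0,2x)$ is convex, so
\[
u(1,0)=\max_{0\le\lambda\le2}\big(\lambda+\tfrac23G(\lambda)\big)=\tfrac13 .
\]
On the other hand, if $\lambda\in\partial g(y)$ and $y-1\in\partial G(\lambda)$,
then either $y=0$ and $\lambda\in[0,1]\cup\{2\}$, or $\lambda=2$ and
$y\in[1,4]$. In each case $g(y)+G(\lambda)-\lambda(y-1)$ is $0$ or $-1$.
Solutions of \eqref{eq:SP} have constant $\lambda_n$ here. By upper
semicontinuity of $\partial$, sufficiently fine mollifications of $G$ and $g$
therefore give a smooth problem with $\cA\le u(1,0)-1/4$ for every $N$ and every
solution of \eqref{eq:SP}.
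\end{example}

To reach $u$ we choose among the solutions of the Symplectic Euler equations
one time step at a time.

\begin{definition}\label{def:sel}
A \emph{monotone selection} assigns to each pair of Lipschitz functions
$v,G:\R^d\to\R$ a number $m(v,G)$, with the following properties.

\textup{(S1)} $m(v,G)=v(\xi)+G(\lambda)-\lambda\cdot\xi$ for some
$(\xi,\lambda)$ with $\lambda\in\partial v(\xi)$ and $\xi\in\partial G(\lambda)$.

\textup{(S2)} If $\Lip v_i\le r$ and $\Lip G_i\le\rho$ for $i=0,1$, then
\[
m(v_1,G_1)-m(v_0,G_0)\le\max_{|\xi|\le\rho}(v_1-v_0)(\xi)
+\max_{|\lambda|\le r}(G_1-G_0)(\lambda).
\]
The associated discrete value function is given by $\bar u(\cdot,T)=g$ and
\[
\bar u(\cdot,t_n)=\cM^H\bar u(\cdot,t_{n+1}),\qquad
\cM^Hv(x)=m\big(v(x+\cdot),hH(x,\cdot)\big).
\]
\end{definition}

By (S2), $\cM^H$ is monotone and nonexpansive, and
$1+\Lip\cM^Hv\le(1+C_2h)(1+\Lip v)$. Hence $\Lip\bar u(\cdot,t_n)\le R$. For
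concave $H$, every selection gives the discrete value function of \cite{S}; see
\eqref{eq:bellman}.

We construct a selection from a saddle point value in the manner of Rabinowitz
\cite{Rabinowitz}. For $z=(\xi,\lambda)\in\R^k\times\R^k$ and Lipschitz $f$,
write
\[
F(z)=f(z)-\lambda\cdot\xi=f(z)+|a|^2-|b|^2,\qquad
a=\frac{\xi-\lambda}2,\quad b=\frac{\xi+\lambda}2 .
\]
In the coordinates $(a,b)$, let $\Theta$ be the set of continuous maps
$\gamma:\R^k\to\R^{2k}$ for which $\gamma(y)-(0,y)$ is bounded. Put
\[
c(F)=\inf_{\gamma\in\Theta}\ \sup_{y\in\R^k}F(\gamma(y)).
\]
The next lemma collects properties that are familiar for the homological
minimax \cite{Viterbo,Wei,Roos}. We prove them in the form we need.

\begin{lemma}\label{lem:minimax}
\textup{(a)} The value $c(F)$ is finite. For each $\Lambda>0$ there is a compact
set $Z$ such that $c(F_1)-c(F_0)\le\max_Z(f_1-f_0)$ whenever
$\Lip f_i\le\Lambda$.

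\textup{(b)} Let $f(x,z)$ be locally Lipschitz, with $x$ in an open subset of
$\R^l$, and Lipschitz in $z$ uniformly in $x$. Then $c(x)=c(F(x,\cdot))$ is
locally Lipschitz and $\partial c(x)\subset\co D(x)$, where
\[
D(x)=\{p:\ (p,0)\in\partial F(x,z)\text{ and }F(x,z)=c(x)\text{ for some }z\}.
\]
In particular, $c(F)$ is always a value of $F$ at a point where $0\in\partial F$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We measure Lipschitz constants in the coordinates $(a,b)$.
Projecting $a$ onto the ball $|a|\le\Lambda$ preserves $\Theta$ and does not
increase $F$. So only maps $\gamma$ into this cylinder need be considered. By
Brouwer's theorem the $b$-component of $\gamma$ has a zero, and there
$F\ge f(0)-\Lambda^2/4$. On the part of the cylinder where $|b|\ge3\Lambda$ we
have $F\le f(0)-4\Lambda^2$. The supremum along $\gamma$ may therefore be
restricted to $Z=\{|a|\le\Lambda,\ |b|\le3\Lambda\}$. This proves (a), and the
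local Lipschitz continuity in (b).

\emph{Step 2.} Suppose that $f$ is smooth with bounded first and second
derivatives. Fix $x$, a vector $e$, and a number $\mu$ with $p\cdot e<\mu$ for
all $p\in D(x)$. Since $|F_z|\to\infty$ as $|z|\to\infty$, compactness gives
$\eta>0$ such that $F_x\cdot e\le\mu$ wherever $|F-c(x)|\le\eta$ and
$|F_z|\le\eta$. Let $X=F_z/(1+|F_z|)$. For fixed $\kappa>0$ we have, uniformly
in $z$,
\[
F\big(x+\tau e,z-\tau\kappa X(z)\big)\le
F(x,z)+\tau\big[F_x\cdot e-\kappa F_z\cdot X\big]+O(\tau^2).
\]
The bracket is bounded above. For large $\kappa$ it is at most $\mu$ wherever
$|F-c(x)|\le\eta$. Choose $\gamma\in\Theta$ with
$\sup F(x,\gamma)\le c(x)+\tau^2$. Then $\gamma-\tau\kappa X(\gamma)\in\Theta$,
and for small $\tau>0$ we get
\[
c(x+\tau e)\le c(x)+\tau\mu+O(\tau^2).
\]
If $D(x)$ were empty, the choice $e=0$, $\mu=-1$ would give a contradiction.
Varying $e$ and $\mu$ shows that $c'(x)\in\co D(x)$ whenever $c'(x)$ exists.

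\emph{Step 3.} For general $f$, all points $z$ with $(p,0)\in\partial F(x,z)$
lie in a ball determined by $\Lambda$. Compose $f$ with the projections onto a
small ball about the given $x$ and onto a large ball in $z$. By Step 1 this
changes neither $c$ nor $D$ near $x$, so we may assume that $f$ is globally
Lipschitz. Its mollifications $f_\varepsilon$ fall under Step 2, and
$c_\varepsilon\to c$ uniformly.

The map $\partial f$ is upper semicontinuous with convex values. Therefore all
limit points of $D_\varepsilon(x')$, as $\varepsilon\to0$ and $x'\to x$, lie in
the compact set $D(x)$. Given $\eta>0$, it follows that $c_\varepsilon'$ lies in
the closed $\eta$-neighborhood of $\co D(x)$, almost everywhere in a fixed
neighborhood of $x$ and for all small $\varepsilon$. The same is true of the
weak-$*$ limit $c'$, and hence of $\partial c(x)$. Now let $\eta\to0$. The last
assertion of (b) is the case where $f$ does not depend on $x$.
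\end{proof}

The resulting $\bar u$ is the action of a version of \eqref{eq:SP} in which
paths may split. Evans \cite{Evans} studied related jumps of the dual variable
in continuous time. For $H,g\in C^1$, a \emph{branching solution} is a finite
rooted tree with all leaves at depth $N$, carrying a pair $(x_\nu,\lambda_\nu)$
at each node $\nu$. We require $x_\nu=x_0$ at the root,
$\lambda_\nu=g'(x_\nu)$ at the leaves, and
\[
x_\mu=x_\nu+hH_\lambda(x_\nu,\lambda_\mu),\qquad
\lambda_\nu\in\co\big\{\lambda_\mu+hH_x(x_\nu,\lambda_\mu)\big\}_\mu
\]
at each node $\nu$ that is not a leaf, where $\mu$ runs over its children. A
tree with one branch is a solution of \eqref{eq:SP} with $H^\delta=H$.

\begin{thm}\label{thm:exist}
The formula $m(v,G)=c\big(v(\xi)+G(\lambda)-\lambda\cdot\xi\big)$ defines a
monotone selection. If $H$ and $g$ are $C^1$ and satisfy \eqref{eq:lip}, then
for this selection there is a branching solution, with at most $d+1$ children
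per node, whose branches all have action $\bar u(x_0,0)$.
\end{thm}

\begin{proof}
Property (S1) is the last assertion of Lemma \ref{lem:minimax}. For (S2), put
$f_i=v_i(\xi)+G_i(\lambda)$ and apply the lemma to $(1-\theta)f_0+\theta f_1$,
with parameter $\theta\in(0,1)$. If $(p,0)\in\partial F(\theta,z)$, then
$|\lambda|\le r$, $|\xi|\le\rho$ and $p=(f_1-f_0)(z)$. Integration in $\theta$
gives (S2).

Next apply the lemma to $v(x+\xi)+hH(x,\lambda)$, with
$v=\bar u(\cdot,t_{n+1})$ and parameter $x$. By Carath\'eodory's theorem, each
element of $\partial\bar u(\cdot,t_n)(x)$ is a convex combination of at most
$d+1$ vectors $\lambda+hH_x(x,\lambda)$, for each of which
\[
\xi=hH_\lambda(x,\lambda),\quad\lambda\in\partial v(x+\xi),\quad
\bar u(x,t_n)=v(x+\xi)+hH(x,\lambda)-\lambda\cdot\xi .
\]
Start from any element of $\partial\bar u(\cdot,0)(x_0)$, take the pairs
$(x+\xi,\lambda)$ as children, and repeat. The last identity telescopes along
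every branch.
\end{proof}

To measure the failure of concavity, let $s\in[1,2]$ and $K\ge0$. We consider
the condition that for every $(x,\lambda)$ there is $p$ with $|p|\le C_1$ and
\begin{equation}\label{eq:Hs}
H(x,\mu)\le H(x,\lambda)+p\cdot(\mu-\lambda)+K|\mu-\lambda|^s
\quad\text{for all }\mu\in\R^d.
\end{equation}
It always holds with $s=1$ and $K=C_1$. It holds with $K=0$ for concave $H$. For
$s>1$ it holds if $H_\lambda$ is H\"older continuous in $\lambda$ with exponent
$s-1$, uniformly in $x$.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:lip}, let $\bar u$ be given by any monotone selection, and put
$e_N=\|u(\cdot,0)-\bar u(\cdot,0)\|$.

\textup{(a)} If \eqref{eq:Hs} holds, then
\[
e_N\le C\big(\Delta t+K\Delta t^{s/2}\big),
\]
where $C$ depends only on $C_1,C_2,C_3,T$, and not on $d$.

\textup{(b)} Suppose that $H=A-B$ on $\R^d\times\{|\lambda|\le R\}$, where $A$
and $B$ are convex and $K_1$-Lipschitz in $\lambda$, are $K_2$-Lipschitz in
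$x$, and $A(x,0)=0$. Then
\[
e_N\le\big(E+2K_1(C_3+2K_2T)\big)\Delta t .
\]

\textup{(c)} If $d=1$, $H=G(\lambda)+V(x)$, and $\Var g$ and $\Var V$ are
finite, then
\[
e_N\le\big(E+4C_1(\Var g+T\Var V)\big)\Delta t .
\]

If $\bar u$ is computed from a regularization $H^\delta$, each bound holds with
$T\delta$ added.
\end{thm}

The normalization $A(x,0)=0$ is reached by subtracting $A(x,0)$ from both
functions, which at most doubles $K_2$. Part (b) covers differential games whose
bounded, Lipschitz dynamics and running costs split into one term for each
player. The exponent in (a) is optimal in the following sense.

\begin{thm}\label{thm:barrier}
Let $d\ge2$, $T=1$ and $s\in[1,2]$. There are smooth functions $H$ and $g$,
satisfying \eqref{eq:lip} and \eqref{eq:Hs}, such that for every monotone
selection and every $N\ge4$,
\[
\sup_{x\in\R^d}\big(\bar u(x,0)-u(x,0)\big)\ge\frac{\Delta t^{s/2}}{250}.
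\]
\end{thm}

Here one pair $(H,g)$ serves for all $N$, and the point where the error occurs
moves with $N$. Section \ref{sec:lower} also gives the bound at a fixed point,
for Hamiltonians $H_N(\lambda)$ that obey \eqref{eq:lip} and \eqref{eq:Hs}
uniformly in $N$.

\section{Upper bound of $|u-\bar u|$}\label{sec:upper}
For Lipschitz $v$ and $G(\lambda)$, let $\cS^Gv$ be the solution at time $h$ of
$w_t=G(w_x)$, $w(\cdot,0)=v$. For a Hamiltonian that depends on $x$ we freeze
the state and set $\cS^Hv(x)=\cS^{H(x,\cdot)}v(x)$. This operator is monotone
and nonexpansive.

\begin{lemma}\label{lem:freeze}
We have $\sum_{n=0}^{N-1}\|u(\cdot,t_n)-\cS^Hu(\cdot,t_{n+1})\|\le Eh$.
\end{lemma}

\begin{proof}
Fix $x$, and let $w(y,t)$ solve $w_t=H(x,w_y)$ with data $u(\cdot,t_{n+1})$. It
is $r$-Lipschitz in $y$, where $1+r=(1+C_3)e^{C_2(T-t_{n+1})}$. In the cone
$|y-x|\le C_1(h-t)$, the functions
\[
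w\pm C_1C_2(1+r)(ht-t^2/2)
\]
are a supersolution and a subsolution of $w_t=H(y,w_y)$. By Theorem
\ref{thm:facts}(b), the $n$th term is at most $\frac12C_1C_2(1+r)h^2$. The sum
is thus at most $\frac12C_1C_2(1+C_3)h\int_0^Te^{C_2t}dt=Eh$.
\end{proof}

\begin{lemma}\label{lem:hopf}
If $\varphi$ is Lipschitz and either convex or concave, then
$\cM^G\varphi=\cS^G\varphi$.
\end{lemma}

\begin{proof}
Let $\varphi$ be convex. By (S1),
$\cM^G\varphi(x)=\lambda\cdot x-\varphi^*(\lambda)+hG(\lambda)$ for some
$\lambda$. By Hopf's formula, $\cS^G\varphi(x)$ is the supremum of these
expressions. Also by (S1), $\cM^G$ adds $hG(\lambda)$ to an affine function of
slope $\lambda$. Monotonicity, applied to the affine minorants of $\varphi$,
gives the opposite inequality. The concave case is symmetric.
\end{proof}

For convex Lipschitz functions $A$ and $B$ of $\lambda$, define
\begin{equation}\label{eq:P}
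\begin{split}
P_+v(x)&=\max_\alpha\big(v(x+h\alpha)-hA^*(\alpha)\big),\\
P_-v(x)&=\min_\beta\big(v(x-h\beta)+hB^*(\beta)\big).
\end{split}
\end{equation}
These are the moves of two players. The next lemma traps both the scheme and the
exact evolution between the two orders of play.

\begin{lemma}\label{lem:sandwich}
Let $G=A-B$, and let $\cR$ be $\cM^G$ or $\cS^G$. For Lipschitz $v$,
\[
P_+P_-v\le\cR v\le P_-P_+v .
\]
\end{lemma}

\begin{proof}
Fix $z\in\R^d$. Then $v\le\psi$, where $\psi(y)=P_+v(z)+hA^*((y-z)/h)$. The
function $\varphi(y)=\inf_{y'}(\psi(y')+|y-y'|\Lip v)$ is convex and Lipschitz,
and $v\le\varphi\le\psi$. Hence
\[
\varphi^*(\lambda)\ge\psi^*(\lambda)=\lambda\cdot z+hA(\lambda)-P_+v(z).
\]
Lemma \ref{lem:hopf} and Hopf's formula give
\begin{align*}
\cR v(x)\le\cR\varphi(x)
&\le P_+v(z)+\sup_\lambda\big(\lambda\cdot(x-z)-hB(\lambda)\big)\\
&=P_+v(z)+hB^*((x-z)/h).
\end{align*}
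Minimizing over $z$ proves the upper bound. In the same way, the concave
minorant $y\mapsto P_-v(z)-hB^*((z-y)/h)$ of $v$ gives
$\cR v(x)\ge P_-v(z)-hA^*((z-x)/h)$. Maximizing over $z$ proves the lower bound.
\end{proof}

If $H$ is concave in $\lambda$, we may take $A=0$ and $B=-H(x,\cdot)$ for each
$x$. With the running cost
$L(x,\alpha)=\sup_\lambda(H(x,\lambda)-\alpha\cdot\lambda)$, we obtain
\begin{equation}\label{eq:bellman}
\cM^Hv(x)=\cS^Hv(x)=\min_\alpha\big(v(x+h\alpha)+hL(x,\alpha)\big).
\end{equation}
Thus $\bar u$ is the discrete value function of \cite{S} in this case, and Lemma
\ref{lem:freeze} gives $e_N\le Eh$.

In general we use that the two orders of play differ only in the first and last
moves. This is the idea behind Friedman's treatment of games with separated
dynamics \cite{Friedman}. Differences of convex Hamiltonians have a similar role
in the pathwise theory of Lions and Souganidis \cite{LS}.

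\begin{lemma}\label{lem:dc}
Let $A$ and $B$ be as in Theorem \ref{thm:upper}\textup{(b)}, but assume only
that $|H-(A-B)|\le\eta$ for $|\lambda|\le R$. Then
\[
e_N\le Eh+2T\eta+2K_1(C_3+2K_2T)h .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Extend $A$ to all $\lambda$ as
$\min_{|\mu|\le R}(A(x,\mu)+K_1|\lambda-\mu|)$, and extend $B$ likewise.
Convexity and both Lipschitz constants are preserved. Define $P_\pm$ by
\eqref{eq:P}, using $A^*(x,\alpha)$ and $B^*(x,\beta)$. For a fixed second
argument, each conjugate is either identically $+\infty$ or $K_2$-Lipschitz in
$x$. It is infinite when that argument has norm above $K_1$. Moreover
$\min_\alpha A^*(x,\alpha)=-A(x,0)=0$. Therefore
\begin{equation}\label{eq:Pprop}
\Lip P_\pm v\le\Lip v+K_2h,\qquad\|P_+v-v\|\le K_1h\Lip v .
\end{equation}
Both operators are monotone and commute with the addition of constants.

\emph{Step 2.} Let $\Lip v\le R$, and let $\cR$ be $\cM^H$ or $\cS^H$. Replacing
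$H$ by $A-B$ changes $\cR v$ by at most $h\eta$. This follows from (S2) in the
first case and from Theorem \ref{thm:facts}(a),(b) in the second. Now apply Lemma
\ref{lem:sandwich} with $A$ and $B$ frozen at $x$. The inner operator is
evaluated only within distance $K_1h$ of $x$, so unfreezing it costs at most
$K_1K_2h^2$. With $\omega=\eta+K_1K_2h$ we get
\[
P_+P_-v-h\omega\le\cR v\le P_-P_+v+h\omega .
\]
Put $U_-=(P_+P_-)^Ng$ and $U_+=(P_-P_+)^Ng$. Since $u$ and $\bar u$ are
$R$-Lipschitz in $x$, induction gives
\[
U_--T\omega\le\bar u(\cdot,0)\le U_++T\omega .
\]
By Lemma \ref{lem:freeze}, the same holds for $u(\cdot,0)$ with $T\omega+Eh$ in
place of $T\omega$.

\emph{Step 3.} We have $P_+U_+=(P_+P_-)^NP_+g$ and $\Lip U_+\le C_3+2K_2T$. Two
applications of \eqref{eq:Pprop} give
\[
U_+\le P_+U_++K_1h(C_3+2K_2T)\le U_-+K_1h(2C_3+2K_2T).
\]
Together with Step 2 this proves the lemma.
\end{proof}

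In one dimension we shall instead reduce the problem to Lemma \ref{lem:hopf}.

\begin{lemma}\label{lem:taut}
Let $v:\R\to\R$ be Lipschitz with $\Var v<\infty$, and let $\varepsilon>0$.
There is a Lipschitz function $\Pi v$ that is convex or concave on each interval
of length $\varepsilon$ and satisfies
\[
\|\Pi v-v\|\le\varepsilon(\Var v-\Var\Pi v).
\]
\end{lemma}

\begin{proof}
Let $\psi=\Pi v$ minimize $\|\psi-v\|+\varepsilon\Var\psi$. A minimizer exists,
because minimizing sequences are locally bounded and uniformly Lipschitz, and
both terms are lower semicontinuous under locally uniform convergence.
Comparison with $v$ gives the inequality.

Let $I=(a,b)$ have length $\varepsilon$, and suppose by symmetry that
$\psi'(a+)\le\psi'(b-)$. Let $D$ be the negative variation of $\psi'$ on $I$.
Replace $\psi'$ on $I$ by the nondecreasing function
\[
x\mapsto\min\Big(\psi'(b-),\ \operatorname*{ess\,sup}_{(a,x)}\psi'\Big).
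\]
It has the same limits at $a+$ and $b-$, and differs from $\psi'$ by at most $D$.
After integration from $a$, the function $\psi$ changes by at most
$\varepsilon D$, while $\Var\psi$ drops by $2D$. Minimality forces $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Part (b) is Lemma \ref{lem:dc} with $\eta=0$.

For (a), put $\eta=Kh^{s/2}$ and $\kappa=\eta/h$, so that
$Kr^s\le\eta+\kappa r^2$ for $r\ge0$. Let $A(\lambda)=\kappa|\lambda|^2$. By
\eqref{eq:Hs},
\[
A(\mu)-H(x,\mu)\ge A(\lambda)-H(x,\lambda)-\eta
+(2\kappa\lambda-p)\cdot(\mu-\lambda).
\]
Set $K_1=2\kappa R+C_1$, $K_2=C_2(1+R)$, and
\[
B(x,\lambda)=\max_{|\beta|\le K_1}\ \min_{|\mu|\le R}
\big(A(\mu)-H(x,\mu)+\beta\cdot(\lambda-\mu)\big).
\]
This function is convex and $K_1$-Lipschitz in $\lambda$, and $K_2$-Lipschitz in
$x$. For $|\lambda|\le R$, the choices $\mu=\lambda$ and
$\beta=2\kappa\lambda-p$ show that $A-H-\eta\le B\le A-H$. Since
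$K_1h=2R\eta+C_1h$, Lemma \ref{lem:dc} gives (a).

For (c), we may assume $C_1>0$ and use Lemma \ref{lem:taut} with
$\varepsilon=2C_1h$. Define $\psi_N=\Pi g$ and $\psi_n=\Pi\cS^H\psi_{n+1}$. By
(S2) and Theorem \ref{thm:facts}(b), $\cM^Hv(x)$ and $\cS^Hv(x)$ depend only on
the restriction of $v$ to $[x-C_1h,x+C_1h]$. On that interval $\psi_n$ agrees
with a convex or concave Lipschitz function on $\R$. So
$\cM^H\psi_n=\cS^H\psi_n$ by Lemma \ref{lem:hopf}.

Since $\cS^Hv=\cS^Gv+hV$, Theorem \ref{thm:facts}(d) gives
$\Var\cS^Hv\le\Var v+h\Var V$. The bounds of Lemma \ref{lem:taut} therefore
telescope:
\[
\|\psi_N-g\|+\sum_{n=0}^{N-1}\|\psi_n-\cS^H\psi_{n+1}\|
\le\omega:=2C_1h(\Var g+T\Var V).
\]
Nonexpansiveness and Lemma \ref{lem:freeze} give
$\|\bar u(\cdot,0)-\psi_0\|\le\omega$ and $\|u(\cdot,0)-\psi_0\|\le\omega+Eh$,
which proves (c).

Finally, (S2) shows that replacing $H$ by $H^\delta$ changes $\bar u$ by at most
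$h\delta$ per step.
\end{proof}

\section{Upper bound of $|\cA-\hat u|$}\label{sec:plain}
We now take one minimax over all time steps, and compare two meshes by a
homotopy. Truncate the Hamiltonian to
\[
\tilde H(x,\lambda)=\max_{|\mu|\le R+1}\big(H(x,\mu)-C_1|\lambda-\mu|\big).
\]
Then $\tilde H\le H$, with equality for $|\lambda|\le R+1$. The function
$\tilde H$ satisfies \eqref{eq:lip} and is $C_2(R+2)$-Lipschitz in $x$.

Let $M$ be a multiple of $N$, let $\tau=T/M$, and let $[i]$ be the largest
multiple of $M/N$ not exceeding $i$. The variables are
$z=(\xi_i,\lambda_{i+1})_{i=0}^{M-1}$. For $0\le\theta\le1$ put
\begin{gather*}
x_i=x_0+\sum_{j<i}\xi_j,\qquad x_i^\theta=(1-\theta)x_{[i]}+\theta x_i,\\
F_\theta(z)=g(x_M)+\sum_{i=0}^{M-1}
\big(\tau\tilde H(x_i^\theta,\lambda_{i+1})-\lambda_{i+1}\cdot\xi_i\big).
\end{gather*}
The number $c_M(H)=c(F_1)$ does not depend on $N$.

\begin{lemma}\label{lem:homotopy}
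Every critical point of $F_\theta$ satisfies
\begin{equation}\label{eq:apriori}
|\xi_i|\le C_1\tau,\qquad 1+|\lambda_{i+1}|\le(1+C_3)e^{C_2(T-(i+1)\tau)} .
\end{equation}
Moreover, $|c(F_1)-c(F_0)|\le Eh$.
\end{lemma}

\begin{proof}
At points of differentiability, \eqref{eq:lip} gives
\begin{gather*}
|\partial_{\lambda_{i+1}}F+\xi_i|\le C_1\tau,\qquad
|\partial_{\xi_i}F+\lambda_{i+1}|\le C_3+C_2\tau\sum_{j>i}(1+|\lambda_{j+1}|),\\
|\partial_\theta F|\le C_2\tau\sum_i(1+|\lambda_{i+1}|)\,|x_i-x_{[i]}| .
\end{gather*}
These are closed convex conditions on the gradient, and they depend continuously
on the point. Hence they pass to generalized gradients, taken in $z$ or in
$(\theta,z)$. If the $z$-component vanishes, backward induction gives
$1+|\lambda_{i+1}|\le(1+C_3)(1+C_2\tau)^{M-1-i}$, and \eqref{eq:apriori} follows.

By Lemma \ref{lem:minimax}(b), for almost every $\theta$,
\[
\Big|\frac{d}{d\theta}c(F_\theta)\Big|\le C_1C_2(1+C_3)\sum_{n=0}^{N-1}
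\int_{t_n}^{t_{n+1}}(t-t_n)e^{C_2(T-t)}\,dt\le Eh .
\]
In the last step $t-t_n$ was replaced by its mean $h/2$, which is allowed
because the exponential is nonincreasing.
\end{proof}

\begin{lemma}\label{lem:coarse}
If $H$ and $g$ are $C^1$, then $c(F_0)$ is the action of a solution of the
$N$-step scheme \eqref{eq:SP} with Hamiltonian $H$.
\end{lemma}

\begin{proof}
The value $c(F_0)$ is taken at a critical point. By \eqref{eq:apriori}, the
truncation is inactive near this point, so
\[
\xi_i=\tau H_\lambda(x_{[i]},\lambda_{i+1}),\qquad
\lambda_{i+1}=g'(x_M)+\tau\sum_{j:\,[j]>i}H_x(x_{[j]},\lambda_{j+1}).
\]
The last sum depends on $i$ only through $[i]$. Thus $\lambda_{i+1}$ and $\xi_i$
are constant on each block of $M/N$ indices. Summing over a block gives
\eqref{eq:SP}, with $\lambda_0$ defined by that formula, and turns $F_0$ into
\eqref{eq:action}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
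\emph{Step 1.} By \eqref{eq:apriori}, the critical values $c_M(H)$ are bounded
in $M$. Define
\[
\hat u=\limsup_{j\to\infty}c_{j!}(H).
\]
Lemma \ref{lem:minimax}(a) gives $|c_M(H)-c_M(H^\delta)|\le T\delta$. Apply
Lemmas \ref{lem:homotopy} and \ref{lem:coarse} to $H^\delta$. For each $j\ge N$
we obtain a solution of \eqref{eq:SP} with $|\cA-c_{j!}(H)|\le Eh+T\delta$.

Every solution of \eqref{eq:SP} has $|x_{n+1}-x_n|\le C_1h$ and
$1+|\lambda_n|\le(1+C_2h)(1+|\lambda_{n+1}|)$, hence $|\lambda_n|\le R$. The set
of solutions is therefore compact. Passing to the limit along a subsequence that
realizes $\hat u$ proves the estimate.

\emph{Step 2.} If $H\in C^1$, take $H^\delta=H$ and let $N\to\infty$. The
piecewise linear interpolants of the solutions from Step 1 are bounded and
uniformly Lipschitz. A subsequence converges uniformly. Since $H_x$, $H_\lambda$
and $g'$ are continuous, the limit solves \eqref{eq:ham} and its action is
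$\hat u$.

\emph{Step 3.} Let $H$ be concave in $\lambda$. For controls $\alpha_i$ put
\[
y_i=x_0+\tau\sum_{j<i}\alpha_j,\qquad
J(\alpha)=g(y_M)+\tau\sum_{i=0}^{M-1}L(y_i,\alpha_i).
\]
The superdifferential of $H(x,\cdot)$ is convex and upper semicontinuous in
$(x,\lambda)$. So at a critical point of $F_1$, the vector $\xi_i/\tau$ is a
supergradient of $H(x_i,\cdot)$ at $\lambda_{i+1}$. There $F_1=J(\xi/\tau)$, and
hence $c_M(H)\ge\inf J$.

Conversely, if $J(\alpha)<\infty$, then
\[
\tilde H(x,\lambda)\le\alpha_i\cdot\lambda+L(y_i,\alpha_i)+C_2(R+2)|x-y_i| .
\]
Insert the right-hand side in the $i$th term of $F_1$, for every $i$. All
critical points of the resulting majorant have $\xi_i=\tau\alpha_i$, so its only
critical value is $J(\alpha)$. Lemma \ref{lem:minimax} gives
$c_M(H)\le J(\alpha)$.

Thus $c_M(H)=\inf J$. By \eqref{eq:bellman} and Lemma \ref{lem:freeze}, this
number is within $ET/M$ of $u(x_0,0)$. Hence $\hat u=u(x_0,0)$.
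\end{proof}

\section{Lower bound of $\bar u-u$}\label{sec:lower}
The Hamiltonian in this section is nonnegative, with ridges along strongly
oscillating curves in the $\lambda$-plane. For saddle-shaped data, the scheme
gains a fixed fraction of the ridge height per unit time. The viscosity solution
is held down by stationary barriers whose gradients fit between the ridges.

Let $T=1$, $N\ge4$ and $d\ge2$. Fix a smooth $2$-periodic function
$b:\R\to[0,1]$ with $b=0$ on $[-\frac12,\frac12]$ and $b(1)=1$. Put
\begin{gather*}
\varepsilon=\frac{\sqrt h}6,\qquad a=\varepsilon^s,\qquad g_0(x)=|x_1|-|x_2|,\\
H_N(\lambda)=a\,b\Big(\frac{\lambda_1}\varepsilon
-\sin\frac{10\pi\lambda_2}\varepsilon\Big).
\end{gather*}
Subscripts on vectors now denote coordinates. We have
$|H_N'|\le C\varepsilon^{s-1}$ and $|H_N''|\le C\varepsilon^{s-2}$. The
first-order Taylor remainder at distance $r$ is thus at most
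$2C\min(\varepsilon^{s-1}r,\varepsilon^{s-2}r^2)\le2Cr^s$. So \eqref{eq:lip} and
\eqref{eq:Hs} hold with $C_1$ and $K$ independent of $N$. Let $u_N$ and
$\bar u_N$ be the exact and the $N$-step solutions for the data $(H_N,g_0)$.

\begin{lemma}\label{lem:schemelow}
For every monotone selection, $\bar u_N(0,0)\ge a/2$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $v$ be Lipschitz, and suppose that for some $k_0,p\in\R$,
\[
v(r,0,\dots,0)\ge k_0+pr+3\varepsilon|r|\quad\text{for all }r\in\R .
\]
We claim that $m(v,hH_N)\ge k_0+ha$.

Choose an odd integer $j$ with $|\varepsilon j-p|\le\varepsilon$, and put
$f(\lambda_2)=\varepsilon j+\varepsilon\sin(10\pi\lambda_2/\varepsilon)$. Then
$|f-p|\le2\varepsilon$, and $H_N=a$ where $\lambda_1=f(\lambda_2)$. For large
$\Lambda$ we have $v\ge v_0$ and $hH_N\ge G_0$, where
\begin{align*}
v_0(\xi)&=k_0+p\xi_1+3\varepsilon|\xi_1|-\Lambda|(\xi_2,\dots,\xi_d)|,\\
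G_0(\lambda)&=ha-\Lambda|\lambda_1-f(\lambda_2)| .
\end{align*}
Suppose that $\lambda\in\partial v_0(\xi)$ and $\xi\in\partial G_0(\lambda)$. The
second inclusion gives
\[
\xi=\xi_1\big(1,-f'(\lambda_2),0,\dots,0\big),\qquad
\xi_1\big(\lambda_1-f(\lambda_2)\big)=-\Lambda|\lambda_1-f(\lambda_2)| .
\]
If $\xi_1\ne0$, the first inclusion gives
$\lambda_1=p+3\varepsilon\operatorname{sgn}\xi_1$. Then
$\xi_1(\lambda_1-f(\lambda_2))>0$, a contradiction. Hence $\xi=0$ and
$\lambda_1=f(\lambda_2)$. By (S1), $m(v_0,G_0)=k_0+ha$, and (S2) proves the claim.

\emph{Step 2.} Let $\varphi(y)=\max_{|q|\le1/2}(qy-2aq^2)$, so that
$\varphi(0)=0$ and $\varphi(y)\le|y|/2$. We show by induction that
\[
\bar u_N\big((y,0,\dots,0),t_{N-k}\big)\ge\varphi(y)+\tfrac12kha
\qquad(y\in\R,\ 0\le k\le N).
\]
This is clear for $k=0$. Since $H_N\ge0$, and $m(v,0)=v(0)$ by (S1), we have
$\bar u_N\ge g_0$. The inequality therefore holds for all $k$ when $|y|\ge a$.

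For $|y|\le a$ put $p=y/(4a)$, so that $\varphi(y)=2ap^2$. Because $N\ge4$, we
have $|p|+3\varepsilon\le1/2$. The choices $q=p\pm3\varepsilon$ give
\[
\varphi(y+r)\ge\varphi(y)-18a\varepsilon^2+pr+3\varepsilon|r| .
\]
Here $18a\varepsilon^2=ha/2$. Step 1 adds $ha$, which takes us from $k$ to $k+1$.
The case $k=N$, $y=0$ is the lemma.
\end{proof}

\begin{lemma}\label{lem:viscup}
We have $u_N(0,0)\le a/4$.
\end{lemma}

\begin{proof}
The solution depends on $x$ only through $x_1$ and $x_2$, so we take $d=2$. The
function $W(x,t)=u_N(ax,1-t)/a$ solves $W_t=H_N(W_x)/a$ with $W(\cdot,0)=g_0$.
In particular $W\le g_0+1$. Let
\[
q(x)=2x_1^2-\frac{x_2^2}8+\frac18
=g_0(x)+2\Big(|x_1|-\frac14\Big)^2+|x_2|-\frac{x_2^2}8 .
\]
Then $q\ge g_0$ for $|x_2|\le3$, and $q\ge g_0+1$ for $2\le|x_2|\le3$. The
function $W-q$ attains a maximum $\mu$ on $\{|x_2|\le3\}\times[0,1]$, say at
$(y,t_*)$. Since $q(0)=1/8$, it suffices to show that $\mu\le1/8$. We may assume
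that $\mu>0$, and then $|y_2|<2$.

Let $p=q'(y)$. As $\zeta$ ranges over $[-\varepsilon/10,\varepsilon/10]$, the
function $\sin(10\pi(p_2+\zeta)/\varepsilon)$ takes every value in $[-1,1]$. We
can therefore choose $\zeta$ in this interval so that
\[
p_1/\varepsilon-\sin\big(10\pi(p_2+\zeta)/\varepsilon\big)\in2\mathbb Z .
\]
Then $H_N$ vanishes on all subgradients of the convex function
\[
\psi(y+z)=q(y)+p\cdot z+\zeta z_2+\frac\varepsilon2|z_1| .
\]
By Hopf's formula, $\psi$ is a stationary solution of the equation for $W$.

Consider the rectangle $Q=\{y+z:\ |z_1|\le\varepsilon/8,\ |z_2|\le1\}$, which
lies in the strip $|x_2|\le3$. There
\[
(\psi-q)(y+z)=\Big(\frac\varepsilon2|z_1|-2z_1^2\Big)
+\Big(\zeta z_2+\frac{z_2^2}8\Big).
\]
The first term is nonnegative, and equals $\varepsilon^2/32$ when
$|z_1|=\varepsilon/8$. The second is at least $-2\zeta^2\ge-\varepsilon^2/50$,
and is positive when $|z_2|=1$. Thus $\psi>q$ on $\partial Q$, and
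$\psi\ge q-\varepsilon^2/50$ in $Q$.

It follows that $W-\psi<\mu$ on $\partial Q\times[0,1]$, and
$W-\psi\le\varepsilon^2/50$ on $Q\times\{0\}$. At $(y,t_*)$ we have $W-\psi=\mu$.
Theorem \ref{thm:facts}(b) forces $\mu\le\varepsilon^2/50<1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
The two lemmas give
\begin{equation}\label{eq:gap}
\bar u_N(0,0)-u_N(0,0)\ge\frac a4\ge\frac{h^{s/2}}{144}.
\end{equation}
It remains to combine the examples. Let $\ell=4C_1$, and let $\chi:\R\to[0,1]$
be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ on
$[-\frac14,\frac14]$. Put
\[
H(x,\lambda)=\sum_{N\ge4}\chi\Big(\frac{x_1}\ell-N\Big)H_N(\lambda),\qquad
g_1(x)=\dist(x_1,\ell\mathbb Z)-|x_2| .
\]
The terms of the sum have disjoint supports in $x_1$, and $0\le H_N\le1$. So $H$
is smooth and satisfies \eqref{eq:lip} and \eqref{eq:Hs}.

Let $\Omega_N$ be the closed ball of radius $C_1$ about $x^N=(\ell N,0,\dots,0)$.
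On $\Omega_N$ we have $H=H_N$ and $g_1=g_0(\cdot-x^N)$. By mollification and a
partition of unity, choose a smooth Lipschitz function $g$ with
$|g-g_1|\le1/(1000N)$ on $\Omega_N$ for every $N\ge4$. By Theorem
\ref{thm:facts}(b), and by $N$ applications of (S2),
\[
|u(x^N,0)-u_N(0,0)|\le\frac h{1000},\qquad
|\bar u(x^N,0)-\bar u_N(0,0)|\le\frac h{1000}.
\]
With \eqref{eq:gap} and $h\le h^{s/2}$, this gives
\[
\bar u(x^N,0)-u(x^N,0)\ge\Big(\frac1{144}-\frac1{500}\Big)h^{s/2}
\ge\frac{h^{s/2}}{250}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and
Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.
\bibitem{BE} M. Bardi and L. C. Evans, On Hopf's formulas for solutions of
Hamilton--Jacobi equations, \emph{Nonlinear Anal.} 8 (1984), 1373--1381.
\bibitem{Chaperon} M. Chaperon, Lois de conservation et g\'eom\'etrie
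symplectique, \emph{C. R. Acad. Sci. Paris S\'er. I} 312 (1991), 345--348.
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis},
Wiley, 1983.
\bibitem{CL83} M. G. Crandall and P.-L. Lions, Viscosity solutions of
Hamilton--Jacobi equations, \emph{Trans. Amer. Math. Soc.} 277 (1983), 1--42.
\bibitem{CL84} M. G. Crandall and P.-L. Lions, Two approximations of solutions
of Hamilton--Jacobi equations, \emph{Math. Comp.} 43 (1984), 1--19.
\bibitem{CL86} M. G. Crandall and P.-L. Lions, On existence and uniqueness of
solutions of Hamilton--Jacobi equations, \emph{Nonlinear Anal.} 10 (1986),
353--370.
\bibitem{Evans} L. C. Evans, Adjoint and compensated compactness methods for
Hamilton--Jacobi PDE, \emph{Arch. Ration. Mech. Anal.} 197 (2010), 1053--1088.
\bibitem{Friedman} A. Friedman, \emph{Differential Games}, Wiley, 1971.
\bibitem{KLSST} J. Karlsson, S. Larsson, M. Sandberg, A. Szepessy and
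R. Tempone, An a posteriori error estimate for Symplectic Euler approximation of
optimal control problems, arXiv:1407.8330.
\bibitem{Kruzhkov} S. N. Kruzhkov, First order quasilinear equations in several
independent variables, \emph{Math. USSR-Sb.} 10 (1970), 217--243.
\bibitem{Ksous} S. Ksous, S. Lalvay Segovia, M. Sandberg, E. von Schwerin,
A. Szepessy and R. Tempone, Pontryagin-based solver with smoothed Hamiltonian,
adaptive $\Delta t$, and PA-bundle refinement, arXiv:2606.25731.
\bibitem{LS} P.-L. Lions and P. E. Souganidis, Fully nonlinear stochastic
partial differential equations: non-smooth equations and applications,
\emph{C. R. Acad. Sci. Paris S\'er. I} 327 (1998), 735--741.
\bibitem{Rabinowitz} P. H. Rabinowitz, \emph{Minimax Methods in Critical Point
Theory with Applications to Differential Equations}, Amer. Math. Soc., 1986.
\bibitem{Roos} V. Roos, Variational and viscosity operators for the evolutive
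Hamilton--Jacobi equation, arXiv:1801.09889.
\bibitem{S} M. Sandberg, Extended applicability of the Symplectic Pontryagin
method, arXiv:0901.4805.
\bibitem{SS} M. Sandberg and A. Szepessy, Convergence rates of symplectic
Pontryagin approximations in optimal control theory, \emph{ESAIM: M2AN} 40
(2006), 149--173.
\bibitem{Souganidis} P. E. Souganidis, Approximation schemes for viscosity
solutions of Hamilton--Jacobi equations, \emph{J. Differential Equations} 59
(1985), 1--43.
\bibitem{Viterbo} C. Viterbo, Symplectic topology as the geometry of generating
functions, \emph{Math. Ann.} 292 (1992), 685--710.
\bibitem{Wei} Q. Wei, Viscosity solution of Hamilton--Jacobi equation by a
limiting minmax method, arXiv:1303.3219.
\bibitem{Wei2} Q. Wei, Front tracking and iterated minmax for Hamilton--Jacobi
equation in one space variable, arXiv:1303.3232.
\end{thebibliography}
\end{document}
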